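\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nmin}{n_{\min}}

\begin{document}

\title{Nested condensing is nearly communication-optimal for fast local convergence on networks with wide couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized Newton-type methods for non-convex problems, such as bi-level ALADIN, converge fast but exchange many numbers. This paper asks how many are necessary for a given coupling graph and a given communication network. We consider regular problems in which each coupling constraint involves two of $N$ agents. We count the real numbers sent over all links in order to reduce an initial error $\eps\to0$ to $O(\eps^p)$, and we admit arbitrary semialgebraic messages. If coupled agents share at least $2+\ln N$ constraints, we determine the worst-case cost up to logarithmic factors for every connected coupling graph and every network. It is attained by condensing ALADIN's coordination QP recursively along one hierarchy of clusters, which depends on the coupling graph only. The gap is $O(\ln^7N)$ for $p=2$, and $O(\ln^7N\ln n_c)$ for all $p\ge2$, where $n_c$ is the number of coupling constraints. The lower bound also covers methods with memory, compression or preconditioning. For rectangular grids with power-of-two side lengths and a common number $n\ge3$ of constraints per link, the bounds match up to a constant. On such square grids, doing without a coordinator raises the cost of a quadratically convergent step by a factor $\Theta(\sqrt N)$.
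\end{abstract}

\section{Introduction}

In \emph{decentralized} optimization, agents solve a joint problem by talking to their neighbors. For constrained non-convex problems, Engelmann, Jiang, Houska and Faulwasser \cite{EJHF} showed that this is compatible with local quadratic convergence. They condense the coordination Quadratic Program (QP) of ALADIN \cite{HFD} and solve it by decentralized Conjugate Gradients (CG) or by ADMM, see also \cite{EF}. They then compare these variants by the number of floats sent.

Such a comparison does not tell how far any of the variants is from the best possible method. The answer has to depend on two graphs: the one describing which agents are coupled, and the one describing which agents can communicate. Moreover, a competing method need not solve QPs at all. It may learn curvature over many iterations or send nonlinear summaries of the local problems.

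Existing lower bounds address other settings. Those of \cite{Scaman,Tyurin} take the network into account, but they concern span-restricted or zero-respecting first-order methods for problems with one common decision vector. The bounds on bits in \cite{LSWW,VWW,AK} allow arbitrary messages, but they do not treat prescribed sparse couplings. Real-valued messages go back to Abelson \cite{Abelson}. In that model, Luo and Tsitsiklis \cite{LT} proved that two agents need $\Omega(n^2)$ messages to compute an entry of the inverse of the sum of their dense $n\times n$ matrices, under a restriction on the protocols. This is the closest predecessor of our bound for a single cut.

In sparse linear algebra, nested dissection \cite{George} is known to be optimal or nearly optimal among \emph{elimination orderings} \cite{HMR,AKR}. There are also communication bounds for algorithms that carry out the classical arithmetic operations \cite{BDHS}. Neither kind of result excludes a cheaper method of a different type.

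We prove such an exclusion. Group the agents into a hierarchy $\cT$ of clusters, and let $c(P)$ be the number of coupling constraints leaving cluster $P$. Assign each cluster to a host in the network and set
\[
E(\cT)=\min_{\text{hosts}}\sum_{P}c(P)^2\,
d(\text{host of }P,\text{ host of its parent}),
\]
where $d$ is the network distance. A quadratically convergent step can be carried out at cost $O(E(\cT))$. Suppose that each coupling constraint involves two agents, and that coupled agents share at least $2+\ln N$ constraints. Theorem~\ref{thm:main} shows that, for a suitable $\cT$, every method with semialgebraic messages needs cost $\Omega(E(\cT)/\ln^7N)$ for such a step in the worst case. Up to a constant, this cost recurs each time the order of the error is multiplied by $n_c$. For narrower couplings, with at least $\nmin\ge3$ shared constraints, the bound loses a factor $N^{6/(\nmin-2)}$.

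The algorithm is assembled from known parts: nested dissection, its implementation by message passing \cite{Pakazad}, and the reuse of old Hessians \cite{Shamanskii,DCJ,LCLL}. Our contribution is the lower bound, which has two new ingredients. The first shows that every Hessian entry to which both sides of a network cut contribute has to be paid for repeatedly, whatever the sparsity pattern. The second converts the cost of elimination on an arbitrary coupling graph into a problem with many such entries, held by distant agents. It relies on R\"acke's hierarchical decomposition \cite{Racke}, and its crossing trees resemble the grid-like minors of \cite{RW}. To add up the cut bounds we use a metric embedding, as in \cite{CRR}.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:alg} analyzes the algorithm. Section~\ref{sec:cut} treats a single cut, and Section~\ref{sec:net} the whole network. Section~\ref{sec:case} works out the case of grids.

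\emph{Notation.} The superscript $(\cdot)^\star$ marks optimal values, and $e_a$ is the $a$th unit vector. A set \emph{separates} two nodes if it contains exactly one of them. Constants in communication bounds are absolute, while constants in error estimates may depend on the problem.

\section{Preliminaries \& Problem Statement}\label{sec:prelim}

\subsection{Recalling condensed ALADIN}
As in \cite{EJHF}, the agents $i\in\cR=\{1,\dots,N\}$, $N\ge2$, solve
\begin{equation}\label{eq:prob}
\min_x\sum_{i\in\cR}f_i(x_i)\quad\text{s.t.}\quad
h_i(x_i)\le0,\;\;\sum_{i\in\cR}A_ix_i=0.
\end{equation}
We take \eqref{eq:prob} to be \emph{2-assigned}: each of the $n_c$ coupling constraints involves exactly two agents. Let $n_{ij}$ be the number of constraints shared by $i$ and $j$. The \emph{coupling graph} has an edge $ij$ of width $n_{ij}$ whenever $n_{ij}>0$. We assume that it is connected and denote its smallest width by $\nmin$.

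\begin{assumption}[Regularity]\label{ass:reg}
The functions $f_i,h_i$ have locally Lipschitz second derivatives. At the local minimizer $x^\star$, the gradients of all active constraints, including the coupling constraints, are linearly independent, and strict complementarity holds. The Hessian of each local Lagrangian $f_i+\kappa_i^\top h_i$ is positive definite on the nullspace of the Jacobian of the active local constraints.
\end{assumption}

Given $(z,\lambda)$, ALADIN first computes the local solution $(x_i,\kappa_i)$ near $z_i$ of
\begin{equation}\label{eq:local}
\min_{x_i}\;f_i(x_i)+\lambda^\top A_ix_i+\tfrac\rho2\|x_i-z_i\|^2
\;\;\text{s.t.}\;\;h_i(x_i)\le0,
\end{equation}
where $\rho>0$. Let $H_i$ be the Hessian of the local Lagrangian at this point, and let the columns of $Z_i$ be a basis of the nullspace of the active Jacobian. Put
\begin{gather*}
W_i=Z_i(Z_i^\top H_iZ_i)^{-1}Z_i^\top,\qquad S_i=A_iW_iA_i^\top,\\
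s_i=A_i\big(x_i-W_i\nabla f_i(x_i)\big).
\end{gather*}
Without slack variables, the coordination QP reduces to
\begin{equation}\label{eq:qp}
S\lambda^{\rm QP}=s,\qquad S=\sum_iS_i,\quad s=\sum_is_i .
\end{equation}
The primal step belonging to a multiplier $\lambda$ is
\[
\Delta x_i(\lambda)=-W_i\big(\nabla f_i(x_i)+A_i^\top\lambda\big).
\]
Both $S_i$ and $s_i$ vanish outside the constraints of agent $i$.

\subsection{Networks and protocols}
A \emph{network} is a finite connected undirected graph whose nodes include the agents. Further nodes, such as relays or a coordinator, hold no data. Each link has a positive price per float, and $d$ is the resulting shortest-path distance. Neighbor-to-neighbor communication is the case where the network is the coupling graph with unit prices.

\begin{definition}[Family]
A family consists of problems \eqref{eq:prob} with the given coupling graph and fixed $A_i$. The functions $f_i,h_i$ are polynomials in $x_i$, in a private parameter vector $\theta_i$, and in a public parameter $\eps\ge0$. The vector $\theta=(\theta_i)_{i\in\cR}$ ranges over a box. For $\eps=0$, one fixed pair $(z^0,\lambda^0)$ is a local solution satisfying Assumption~\ref{ass:reg} for all $\theta$.
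\end{definition}

Thus $(z^0,\lambda^0)$ is an initial guess with error $O(\eps)$ for the nearby solution $(x^\star,\lambda^\star)(\theta,\eps)$. Recall that a function is \emph{semialgebraic} if its graph is a finite Boolean combination of sets given by polynomial inequalities.

\begin{definition}[Protocol]
A protocol for a family takes a bounded number of steps. In each step one real number is sent over one link. The sequence of directed links may depend semialgebraically on $(\theta,\eps)$. Given this sequence, each message is a semialgebraic function of $\eps$, the sender's parameters, and the numbers that the sender has received. Each agent finally computes an output $\hat x_i$ in the same way.

The protocol has \emph{order} $p$ if $\|\hat x-x^\star\|=O(\eps^p)$ as $\eps\to0$, for every $\theta$. Its \emph{cost} is the largest total price of its messages.
\end{definition}

Messages need not be continuous, and local computation and memory are free. Arithmetic, comparisons, matrix factorizations and the solution of polynomial programs are all allowed. Hence finitely many iterations of ALADIN, CG, ADMM or a quasi-Newton method form a protocol. Some restriction on messages is unavoidable, since otherwise all data could be packed into the digits of one number.

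We study the quantity
\[
\Gamma(p)=\sup_{\text{families}}\;\;\inf_{\text{protocols of order }p}\text{cost}.
\]
Note that the protocol may be tailored to the family. One quadratically convergent step has order $2$, and $k$ such steps have order $2^k$.

\section{Nested Condensing}\label{sec:alg}

A \emph{hierarchy} $\cT$ is a rooted tree of subsets of $\cR$, called clusters. The root is $\cR$, the leaves are the singletons, and every non-leaf cluster is partitioned by its children. Let $B(P)$ be the set of coupling constraints with exactly one agent in $P$, and let $c(P)=|B(P)|$.

Each cluster is given a \emph{host} in the network, the host of $\{i\}$ being $i$. Let $d_P$ be the distance between the hosts of $P$ and of its parent. We define
\begin{equation}\label{eq:E}
E(\cT)=\min_{\text{hosts}}\;\sum_{P\ne\cR}c(P)^2d_P .
\end{equation}
Optimal hosts can be found by dynamic programming on $\cT$.

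Consider a system $\hat S\delta=\sum_ib_i$ with $\hat S=\sum_i\hat S_i\succ0$, where $\hat S_i$ and $b_i$ are supported on $B(\{i\})$. Leaf $i$ starts with the function $\frac12\delta^\top\hat S_i\delta-b_i^\top\delta$. In the \emph{upward pass}, the host of $P$ adds the functions of its children and minimizes over those of their variables that are not in $B(P)$. It sends the resulting quadratic function of $\delta_{B(P)}$, without its constant term, to the parent.

The eliminated variables occur in no agent outside $P$. The pivot block is therefore a Schur complement of a principal submatrix of $\hat S$, and hence positive definite. In the \emph{downward pass}, each host receives $\delta_{B(P)}$ and recovers the variables it has eliminated. The matrices do not depend on the right-hand side, so Algorithm~\ref{alg:nested} sends them only once in a cycle of $\nu$ iterations.

\begin{algorithm}[t]
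\caption{Bi-level ALADIN with nested condensing}\label{alg:nested}
\small
\textbf{Initialization:} $(z^0,\lambda^0)$, hierarchy, hosts, cycle length $\nu\ge1$.\\
\textbf{Repeat} for $k=0,1,\dots$:
\begin{enumerate}
\item \textit{Local step:} Each agent solves \eqref{eq:local} and forms $S_i,s_i$.
\item \textit{Matrix step:} If $\nu$ divides $k$, set $\hat S_i\leftarrow S_i$ and send the matrices of the upward pass.
\item \textit{Vector step:} Solve $\hat S\delta=\sum_i(s_i-S_i\lambda)$ by an upward and a downward pass with the stored matrices.
\item \textit{Update:} $\lambda\leftarrow\lambda+\delta$, then $z_i\leftarrow x_i+\Delta x_i(\lambda)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Convergence and cost]\label{thm:upper}
Let Assumption~\ref{ass:reg} hold. One cycle of Algorithm~\ref{alg:nested} reduces a sufficiently small error $\omega=\|z-x^\star\|+\|\lambda-\lambda^\star\|$ to $O(\omega^{\nu+1})$. Its cost is
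\begin{equation}\label{eq:cycle}
\sum_{P\neq\cR}d_P\Big(\tfrac12c(P)\big(c(P)+1\big)+2\nu c(P)\Big).
\end{equation}
\end{theorem}
\begin{proof}
We start as in the local analysis of \cite{HFD}. By the implicit function theorem, \eqref{eq:local} has the optimal active set and its primal-dual solution has error $O(\omega)$. Hence $S=S^\star+O(\omega)$, where $S^\star\succ0$ by Assumption~\ref{ass:reg}. The exact QP step is a Newton step for the optimality conditions with this active set. Thus $\lambda^{\rm QP}$ and $x+\Delta x(\lambda^{\rm QP})$ have error $O(\omega^2)$.

Let $\hat\omega$ be the error at the start of the cycle. Then
\[
\lambda+\delta-\lambda^{\rm QP}=(I-\hat S^{-1}S)(\lambda-\lambda^{\rm QP})
=O\big((\omega+\hat\omega)\omega\big).
\]
Since $\Delta x$ is affine with bounded slope, the new error is $O((\omega+\hat\omega)\omega)$ as well. Induction over the cycle gives the first claim. Each cluster sends one symmetric matrix and $\nu$ vectors, and receives $\nu$ vectors, all of dimension $c(P)$. This gives \eqref{eq:cycle}.
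\end{proof}

On a family, a fixed number of cycles is a protocol. As $c(P)\ge\nmin$, the choice $\nu=\nmin$ yields
\begin{equation}\label{eq:upper}
\Gamma(p)\le3E(\cT)\left\lceil\frac{\ln p}{\ln(\nmin+1)}\right\rceil
\end{equation}
for every hierarchy and every $p>1$.

\section{Communication Across One Cut}\label{sec:cut}

\subsection{Hard families}
A variable can be shared by many agents by copying it along a tree. The number of Hessian entries created in this way can be quadratic in the number of variables.

\begin{definition}[Design]\label{def:design}
A design consists of \emph{lines} and \emph{cells}. Each line $a$ has a subtree $Y_a$ of the coupling graph, and each edge $ij$ lies in at most $n_{ij}-1$ of these trees. The cells are distinct two-element sets $\{a,b\}$ of lines. Each cell has two different \emph{holders}, which are agents lying in both $Y_a$ and $Y_b$.
\end{definition}

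Given a design and a degree $D\ge2$, we construct a family. For each line $a$, every agent in $Y_a$ gets a copy of a variable $y_a$. Each edge of $Y_a$ carries one coupling constraint, which equates two copies. One more variable $\zeta$ is copied to all agents along a spanning tree. Any remaining width is filled with new variables, each having just two copies. The coupling constraints are then linearly independent, and the coupling graph is the prescribed one.

There are no local constraints, and
\begin{equation}\label{eq:hard}
f_i(x_i)=\tfrac12\|x_i\|^2+\sum_\mu\theta_{i,\mu}\,\eps^{\chi(\mu)}\mu(x_i).
\end{equation}
Here $\mu$ runs over the distinct monomials
\begin{equation}\label{eq:mono}
\zeta^k\cdot\{1,\;y_a,\;y_b,\;y_a^2,\;y_ay_b,\;y_b^2\},\qquad0\le k\le D,
\end{equation}
of the cells $\{a,b\}$ held by $i$, evaluated at its copies. We set $\chi(\mu)=1$ if $\mu$ has total degree one, and $\chi(\mu)=0$ otherwise. The parameters lie in a box around zero so small that $\nabla^2f_i(0)\succ0$. This is a family with $(z^0,\lambda^0)=0$.

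Identifying all copies turns \eqref{eq:prob} into the minimization of a polynomial $F(w)$, where $w$ lists the distinct variables. Its local minimizer satisfies $w^\star=O(\eps)$. We write
\[
G=\nabla^2F(w^\star)^{-1},\qquad r=Ge_\zeta .
\]

\subsection{Directions that the messages do not reveal}
Fix a protocol for this family. Let $\F\subset\mathbb R$ be a countable real closed field containing the finitely many constants which define the family and the protocol. Choose $\theta^\circ$ in the interior of the box, with coordinates algebraically independent over $\F$.

A \emph{germ domain} is a set $\Omega\times(0,\eps_0)$, where $\Omega$ is an open neighborhood of $\theta^\circ$. Let $\K$ be the set of functions of $(\theta,\eps)$ that are semialgebraic over $\F$, two functions being identified if they agree on a germ domain. By Lemma~\ref{lem:germs} in the Appendix, $\K$ is a field closed under partial derivatives, and the sequence of links is constant on a germ domain. All messages and outputs, and the entries of $w^\star$, $G$ and $r$, belong to $\K$.

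For $0\ne g\in\K$, let $v(g)$ be the rational number with $|g(\theta^\circ,\eps)|=\Theta(\eps^{v(g)})$, and put $v(0)=\infty$. For vectors, matrices and polynomials, $v$ is the minimum over all entries or coefficients. An object is \emph{bounded} if $v\ge0$. In this case a bar denotes its limit at $\theta^\circ$ as $\eps\to0$. In particular, $\bar G\succ0$ and $v(r_\zeta)=0$.

A \emph{direction} $\eta$ is a vector over $\K$ indexed by the parameters. It defines the derivative $\partial_\eta=\sum\eta_{i,\mu}\,\partial/\partial\theta_{i,\mu}$, which acts entrywise. Lemma~\ref{lem:germs} gives
\begin{equation}\label{eq:gauss}
v(\partial_\eta g)\ge v(\eta)+v(g).
\end{equation}

Now fix a set $U$ of network nodes which separates the holders of $k_U\ge1$ cells. Call $U$ side $A$ and its complement side $B$. Let $m_1,\dots,m_T$ be the messages crossing this cut, in their order of sending.

Let $\cM$ be the set of monomials \eqref{eq:mono} with $k=0$ belonging to the separated cells. Let $R$ be the number of quadratic monomials in $\cM$, so that
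\begin{equation}\label{eq:R}
k_U+1\le R\le3k_U .
\end{equation}
For each $\zeta^k\mu$ with $\mu\in\cM$ and $k\le D$, select one of its parameters on side $A$ and one on side $B$. Let $\cD_A(t)$ be the $\K$-space of directions $\eta$ that are supported on the selected parameters of $A$ and satisfy
\[
\partial_\eta m_1=\dots=\partial_\eta m_t=0.
\]
Define $\cD_B(t)$ in the same way. All statements below also hold with $A$ and $B$ exchanged.

\begin{lemma}[Hidden directions]\label{lem:hidden}
If $m_t$ is sent by side $A$, then $\cD_B(t)=\cD_B(t-1)$, and $\cD_A(t)$ has codimension at most one in $\cD_A(t-1)$. Moreover, for any $t$, if $\eta\in\cD_A(t)$ and $\xi\in\cD_B(t)$ are bounded, then $\partial_\xi\eta$ is a bounded element of $\cD_A(t)$.
\end{lemma}
\begin{proof}
A message from side $A$ is a semialgebraic function of $\eps$, the parameters on that side, and the earlier crossing messages. By Lemma~\ref{lem:germs}(iii), its derivative along $\cD_B(t-1)$ vanishes. This proves the first claim.

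Consider the directions on the selected parameters of both sides that annihilate $m_1,\dots,m_t$. By induction on $t$, they form the direct sum $\cD_A(t)\oplus\cD_B(t)$, since each new condition vanishes on one summand. The commutator $\partial_\xi\partial_\eta-\partial_\eta\partial_\xi$ annihilates these messages, and its direction is $\partial_\xi\eta-\partial_\eta\xi$. Hence its $A$-component $\partial_\xi\eta$ lies in $\cD_A(t)$. It is bounded by \eqref{eq:gauss}.
\end{proof}

A direction $\eta$ changes the objective by the polynomial $\psi_\eta(w)=\sum\eta_{i,\mu}\eps^{\chi(\mu)}\mu(w)$. We abbreviate
\[
g(\eta)=\nabla\psi_\eta(w^\star),\qquad
\tilde g(\eta)=\nabla^2\psi_\eta(w^\star)\,r .
\]
Differentiating $\nabla F(w^\star)=0$ and $\nabla^2F(w^\star)r=e_\zeta$ yields
\begin{subequations}\label{eq:sens}
\begin{align}
\partial_\eta w^\star&=-Gg(\eta),\qquad
\partial_\eta\zeta^\star=-r^\top g(\eta),\label{eq:sensa}\\
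\partial_\eta r&=-G\tilde g(\eta)\qquad\text{if }g(\eta)=0.\label{eq:sensb}
\end{align}
\end{subequations}
We say that $A$ \emph{moves $\zeta^\star$ at level $q$} at time $t$ if some bounded $\eta\in\cD_A(t)$ has $v(\partial_\eta\zeta^\star)\le q$. Informally, side $B$ then knows $\zeta^\star$ to order at most $q$.

\subsection{The effect of fewer than $R$ messages}
Let $V$ consist of $\zeta$ and the variables occurring in $\cM$. Let $\mathcal Y$ be the space of symmetric matrices over $\K$ that are supported on $V\times V$ and whose nonzero entries lie in row or column $\zeta$, or belong to a quadratic monomial of $\cM$. Thus $\dim\mathcal Y=|V|+R$.

Side $A$ is called \emph{$\sigma$-flexible} at time $t$ if the following holds. For every $g_0$ supported on $V$ with $v(g_0)\ge\sigma+1$, and every $Y\in\mathcal Y$ with $v(Y)\ge\sigma$, there is a bounded $\eta\in\cD_A(t)$ with
\[
g(\eta)=g_0,\qquad\nabla^2\psi_\eta(w^\star)=Y .
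\]
Both sides are $0$-flexible at time $0$. Indeed, one can take
\begin{equation}\label{eq:quad}
\psi_\eta=g_0^\top(w-w^\star)+\tfrac12(w-w^\star)^\top Y(w-w^\star),
\end{equation}
whose coefficients of degree one are $O(\eps)$.

\begin{lemma}[Limited progress]\label{lem:window}
Let $0\le t_1-t_0<R$, and let both sides be $\sigma$-flexible at time $t_0$ for an integer $\sigma\ge0$. Then both sides move $\zeta^\star$ at level $1+2R\sigma$ at time $t_1$.
\end{lemma}
\begin{proof}
Put $\ell=t_1-t_0$. We first find a Hessian perturbation that both sides can still make at time $t_1$. Apply flexibility with $g_0=0$ to $\eps^\sigma$ times the standard basis of $\mathcal Y$, and extend linearly. This gives linear maps $X\mapsto\eta_A(X)\in\cD_A(t_0)$ and $X\mapsto\eta_B(X)\in\cD_B(t_0)$. Their values have gradient zero and Hessian $\eps^\sigma X$, and they are bounded if $X$ is.

The equation $Xr=0$ imposes at most $|V|$ linear conditions on $X\in\mathcal Y$. By Lemma~\ref{lem:hidden}, the requirements $\eta_A(X)\in\cD_A(t_1)$ and $\eta_B(X)\in\cD_B(t_1)$ together impose at most $\ell<R$ more. Hence there is a nonzero solution $X$, which we scale to $v(X)=0$. Its directions $\eta_A,\eta_B$ satisfy $g=\tilde g=0$. Put $M=\eps^\sigma XG$.

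Next we follow the sets
\begin{align*}
L_A(t)&=\{g(\eta):\eta\in\cD_A(t)\text{ bounded}\},\\
\tilde L_A(t)&=\{\tilde g(\eta):\eta\in\cD_A(t)\text{ bounded},\ g(\eta)=0\}
\end{align*}
and their counterparts for $B$. Let $t\le t_1$, and let $\xi\in\cD_B(t)$ be bounded. Since $\eta_A\in\cD_A(t)$, the direction $\eta'=\partial_\xi\eta_A$ is a bounded element of $\cD_A(t)$. Differentiating $g(\eta_A)=0$ along $\xi$ and using \eqref{eq:sensa} gives
\[
g(\eta')=Mg(\xi).
\]
If $g(\xi)=0$, then $g(\eta')=0$ and $\partial_\xi w^\star=0$. In this case, differentiating $\tilde g(\eta_A)=0$ and using \eqref{eq:sensb} gives
\[
\tilde g(\eta')=M\tilde g(\xi).
\]
Thus $ML_B(t)\subseteq L_A(t)$ and $M\tilde L_B(t)\subseteq\tilde L_A(t)$. The same holds with the sides exchanged.

Let $L=L_A\cap L_B$, and suppose that $A$ sends $m_t$, so that $L_B(t)=L_B(t-1)$. For $u\in L(t-1)$ we have $Mu\in L_A(t)$, because $u\in L_B(t)$. We also have $Mu\in L_B(t-1)=L_B(t)$, because $u\in L_A(t-1)$. By symmetry, $ML(t-1)\subseteq L(t)$ for either sender. The same argument applies to $\tilde L=\tilde L_A\cap\tilde L_B$.

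For $a,b\in V$, flexibility gives $\eps^{\sigma+1}e_a\in L(t_0)$. It also gives $\eps^\sigma e_b\in\tilde L(t_0)$: as $r$ is bounded and $v(r_\zeta)=0$, the equation $Yr=e_b$ has a bounded solution $Y\in\mathcal Y$ supported on row and column $\zeta$. Consequently there are bounded $\xi\in\cD_B(t_1)$ and $\eta\in\cD_A(t_1)$ with
\[
g(\xi)=\eps^{\sigma+1}M^\ell e_a,\quad g(\eta)=0,\quad
\tilde g(\eta)=\eps^\sigma M^\ell e_b .
\]
Put $\xi'=\partial_\eta\xi$, which is a bounded element of $\cD_B(t_1)$. By \eqref{eq:sens},
\begin{align}
\partial_\eta(\partial_\xi\zeta^\star)-\partial_{\xi'}\zeta^\star
&=\tilde g(\eta)^\top Gg(\xi)\notag\\
&=\eps^{1+2(\ell+1)\sigma}\,e_b^\top G(XG)^{2\ell}e_a .\label{eq:pair}
\end{align}

The matrix $\bar X\bar G$ is similar to the nonzero real symmetric matrix $\bar G^{1/2}\bar X\bar G^{1/2}$, so it is not nilpotent. If $\bar G(\bar X\bar G)^{2\ell}$ vanished on $V\times V$, multiplication by $\bar X$ on both sides would give $(\bar X\bar G)^{2\ell+1}\bar X=0$, a contradiction. Hence, for some $a,b\in V$, the right-hand side of \eqref{eq:pair} has
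\[
v=1+2(\ell+1)\sigma\le1+2R\sigma .
\]
By \eqref{eq:gauss}, one of $\xi$ and $\xi'$ moves $\zeta^\star$ at this level. The claim for $A$ is symmetric.
\end{proof}

\subsection{Old Hessians lose their value}
To apply Lemma~\ref{lem:window} repeatedly, flexibility has to be restored. This is possible because the Hessian depends on $\zeta^\star$, which neither side knows exactly.

Side $A$ is called \emph{$(k,\sigma)$-free} at time $t$ if, for all $\phi_0,\dots,\phi_k\in\operatorname{span}_\K\cM$ with $v(\phi_j)\ge\sigma$, there is a bounded $\eta\in\cD_A(t)$ with
\[
\psi_\eta\equiv\sum_{j=0}^k(\zeta-\zeta^\star)^j\phi_j(y)
\quad\bmod(\zeta-\zeta^\star)^{k+1}.
\]
At time $0$ both sides are $(k,1)$-free for all $k\le D$. Applying the definition to \eqref{eq:quad} shows that a $(2,\sigma)$-free side is $\sigma$-flexible.

\begin{lemma}[Renewal]\label{lem:renew}
Let $0\le t_1-t_0<R$, and let $k,\sigma,q\ge0$ be integers. Suppose that $A$ is $(k+R,\sigma)$-free at time $t_0$, and that $B$ moves $\zeta^\star$ at level $q-1$ at time $t_1$. Then $A$ is $(k,\sigma')$-free at time $t_1$, where $\sigma'=\sigma+(k+R)q$.
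\end{lemma}
\begin{proof}
For a direction $\eta$ of side $A$, consider the polynomial
\[
\Psi_\eta(\tau)=\eps^{-\sigma'}\psi_\eta(y,\zeta^\star+\eps^q\tau)
\]
in $\tau$, with coefficients in $\operatorname{span}_\K\cM$. Let $Q_j$ be the set of those truncations of $\Psi_\eta$ to degree $j$ that are bounded, where $\eta$ runs over the bounded elements of $\cD_A(t_1)$. It is closed under linear combinations with bounded coefficients.

By freeness, each bounded polynomial of degree at most $k+R$ is the truncation of $\Psi_\eta$ for a bounded $\eta\in\cD_A(t_0)$. As in the previous proof, $\eta$ can be chosen to depend linearly on the polynomial. Membership in $\cD_A(t_1)$ imposes fewer than $R$ linear conditions. By Lemma~\ref{lem:germs}(iv), the space of limits $\bar Q_{k+R}$ has codimension less than $R$.

Rescale the direction with which $B$ moves $\zeta^\star$. This gives $\xi\in\cD_B(t_1)$ with $\partial_\xi\zeta^\star=\eps^q$ and $v(\xi)>0$. By the chain rule,
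\[
\Psi_{\partial_\xi\eta}=\partial_\xi\Psi_\eta-\frac{{\rm d}}{{\rm d}\tau}\Psi_\eta .
\]
By \eqref{eq:gauss}, $\partial_\xi$ maps bounded coefficients to coefficients with limit zero. With Lemma~\ref{lem:hidden} we conclude that ${\rm d}/{\rm d}\tau$ maps $\bar Q_{j+1}$ into $\bar Q_j$. Truncation does so as well.

Suppose that a nonzero linear functional $\varphi$ annihilates $\bar Q_k$. For $j=0,\dots,R$, differentiate $j$ times, truncate to degree $k$, and apply $\varphi$. These $R+1$ functionals annihilate $\bar Q_{k+R}$. They are linearly independent, because the highest coefficient on which they depend increases strictly with $j$. This contradicts the bound on the codimension.

Hence $\bar Q_k$ is the whole space. By Lemma~\ref{lem:germs}(iv), $Q_k$ contains all bounded polynomials of degree at most $k$. Since $q\ge0$, this implies $(k,\sigma')$-freeness.
\end{proof}

\begin{theorem}[Cut bound]\label{thm:cut}
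Let $p>1$, and consider the family of a design with $k_0$ cells and degree $D\ge2+3k_0\ln p$. Every protocol of order $p$ has an execution in which, simultaneously for all sets $U$ with $k_U\ge1$, at least
\begin{equation}\label{eq:cut}
k_U\max\left\{1,\;\frac{\ln p}{2\ln(72k_U^2)}\right\}
\end{equation}
messages cross the cut $U$.
\end{theorem}
\begin{proof}
Take the execution at $\theta^\circ$ for small $\eps$, which does not depend on $U$. Fix $U$, and let $\hat\zeta$ be the value of $\zeta$ output by an agent on side $A$. For bounded $\xi\in\cD_B(T)$ we have $\partial_\xi\hat\zeta=0$ by Lemma~\ref{lem:germs}(iii). Thus \eqref{eq:gauss} gives
\begin{equation}\label{eq:end}
v(\partial_\xi\zeta^\star)=v\big(\partial_\xi(\zeta^\star-\hat\zeta)\big)\ge p .
\end{equation}
If $T<R$, Lemma~\ref{lem:window} with $t_0=0$ and $\sigma=0$ contradicts \eqref{eq:end}. Hence $T\ge R>k_U$.

Divide the crossing messages into $J=\lceil T/(R-1)\rceil$ consecutive blocks of fewer than $R$ messages, and put $\Lambda=8R^2$. Suppose that $\Lambda^J\le p$. Then $J\le\ln p$, and so $D\ge2+JR$. Define
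\[
\sigma_j(k)=1+\sum_{l=1}^j\big(k+(j-l+1)R\big)\Lambda^l .
\]
As $R\ge2$ and $\Lambda\ge32$,
\[
\sigma_j(2)\le1+2R\Lambda^j(1-\Lambda^{-1})^{-2}\le3R\Lambda^j .
\]

We claim that after block $j$ both sides are $(k,\sigma_j(k))$-free for all $k\le D-jR$. This is true for $j=0$. Let it hold for some $j<J$. By Lemma~\ref{lem:window}, after block $j+1$ both sides move $\zeta^\star$ at level
\[
1+6R^2\Lambda^j\le\Lambda^{j+1}-1 .
\]
Lemma~\ref{lem:renew} with $q=\Lambda^{j+1}$ completes the induction, since
\[
\sigma_{j+1}(k)=\sigma_j(k+R)+(k+R)\Lambda^{j+1}.
\]

In particular, $B$ moves $\zeta^\star$ at level $\Lambda^J-1<p$ at time $T$, contradicting \eqref{eq:end}. Therefore $p<\Lambda^J$. Finally, $T\ge R$ and \eqref{eq:R} give $J\le2T/k_U$ and $\Lambda\le72k_U^2$.
\end{proof}

\section{Communication on the Whole Network}\label{sec:net}

We use two results from the literature. The first concerns the coupling graph.

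\emph{Hierarchical decomposition} \cite{Racke}. There is a hierarchy $\cT$ of height $H=O(\ln N)$ and a number $1\le\alpha=O(\ln^3N)$ with the following property. Suppose that demands between pairs of agents are given, and that each cluster $P$ separates a total demand of at most $c(P)$. Then the demands can be routed fractionally in the coupling graph with load at most $\alpha n_{ij}$ on every edge $ij$. A polynomial-time construction is given in \cite{HHR}. We fix this hierarchy for the rest of the section.

\emph{Embedding into cuts} \cite{Bourgain,LLR}. For any network there are weights $\pi_U\ge0$ on the sets of nodes such that
\begin{equation}\label{eq:embed}
\tilde d(i,j)=\sum_{U\text{ separates }i,j}\pi_U
\end{equation}
satisfies $\tilde d\le d$ for all pairs of nodes, and $d\le O(\ln N)\,\tilde d$ for all pairs of agents.

\subsection{From elimination cost to a design}
The \emph{length} of a design is the sum, over its cells, of the network distance between the two holders.

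\begin{lemma}[Long designs]\label{lem:design}
If $\nmin\ge3$, there is a design with at most $n_c^2$ cells and length
\[
\Omega\Big(E(\cT)\,\alpha^{-2}N^{-6/(\nmin-2)}\Big).
\]
\end{lemma}
\begin{proof}
Order the agents by a depth-first traversal of $\cT$, so that each cluster is an interval.

\emph{Step 1: Lists of agents.} Going up the hierarchy, we mark some clusters and let every cluster $P\neq\cR$ pass a sorted list of agents to its parent. A leaf $\{i\}$ is marked and passes $c(\{i\})^2$ copies of $i$. A non-leaf cluster $P$ concatenates the lists of its children into its input list $(i_0,\dots,i_{K-1})$, where $K=K_P$. The root is marked. For the other non-leaf clusters there are two cases.
\begin{itemize}
\item If $K<2c(P)^2$, then $P$ is unmarked and passes its input list unchanged.
\item Otherwise $P$ is marked. It draws $u$ uniformly from $\{0,\dots,K-1\}$ and passes the entries at the positions
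\[
\big\lfloor(u+jK)/c(P)^2\big\rfloor,\qquad0\le j<c(P)^2 .
\]
\end{itemize}
In the second case no two selected positions are adjacent. Moreover, if $j$ is also uniformly random, the selected position is uniform on $\{0,\dots,K-1\}$.

Now choose random hosts. A marked cluster other than the root takes a uniformly random entry of the list it passes. The root takes a uniformly random entry of its input list. An unmarked cluster takes the host of its parent, so it contributes nothing to the sum in \eqref{eq:E}.

Let $P$ be a marked non-leaf cluster. Its input list consists of the lists passed by its maximal marked proper subclusters $P'$, and these have lengths $c(P')^2$. Conditionally on all choices made below $P$, the host of $P$ is uniform on its input list. Hence the clusters $P'$ together contribute the expectation of
\begin{equation}\label{eq:avg}
\frac1K\sum_{t,t'=0}^{K-1}d(i_t,i_{t'}).
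\end{equation}
Every choice of hosts costs at least $E(\cT)$. We can therefore fix the lists such that the sum of \eqref{eq:avg} over all marked non-leaf clusters is at least $E(\cT)$.

\emph{Step 2: Cells.} Expression \eqref{eq:avg} is the average of $\sum_td(i_t,i_{t+\Delta})$ over all shifts $\Delta$, with indices taken modulo $K$. For each marked non-leaf $P$, fix a shift that attains at least this average. Create $K$ cells, where cell $t$ has the holders $i_t$ and $i_{t+\Delta}$. The total length of all cells is then at least $E(\cT)$.

The lines of $P$ are rows and columns which no other cluster uses. The even binary digits of $t$ give the row of cell $t$, and the odd digits give its column. This is the familiar Morton order. Different cells receive different pairs of lines.

An interval of at most $k$ indices lies in two aligned blocks of length $4^l$, where $2^l\le2\sqrt k$. Each block meets $2^l$ rows and $2^l$ columns. Thus the cells of the interval use at most $8\sqrt k$ lines.

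\emph{Step 3: Routing the lines.} The terminals of a line are the holders of its cells. Fix any cluster $P\ne\cR$. A line with terminals both inside and outside $P$ belongs to a marked proper ancestor of $P$.

Cluster $P$ passes at most $2c(P)^2$ entries. Each marked ancestor retains at most half of those that reach it, rounded up. In the input list of the $j$th marked proper ancestor, the agents of $P$ thus occupy an interval of length at most
\[
k_j=\big\lceil2^{2-j}c(P)^2\big\rceil .
\]
The cells of that ancestor with a holder in $P$ are covered by this interval and a cyclic shift of it, hence by three intervals of length at most $k_j$. So at most
\[
\sum_{j=1}^H24\sqrt{k_j}\le24\big(5c(P)+H\big)
\]
lines have terminals on both sides of $P$.

For each line, place a unit demand between any two terminals that are consecutive in the depth-first order. Since $P$ is an interval, it separates at most two demands of each line. It therefore separates a total demand of at most $\beta c(P)$, where
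\[
\beta=48(5+H/\nmin)=O\big(N^{1/\nmin}\big).
\]
Route the demands with load at most $\alpha\beta n_{ij}$. For each demand, independently draw one path according to its flow. Let $Y_a$ be a spanning tree of the union of the paths of line $a$, or the single terminal if there is only one. Then $Y_a$ contains all terminals of $a$, and
\[
\sum_a\Pr[ij\in Y_a]\le\alpha\beta n_{ij}.
\]

\emph{Step 4: Meeting the widths.} Retain each line independently with probability
\[
\gamma=\frac{N^{-2/(\nmin-2)}}{9\alpha\beta}.
\]
Fix a cell, and condition on both of its lines being retained. The number of other retained lines using an edge $ij$ is a sum of independent Bernoulli variables with mean at most $\gamma\alpha\beta n_{ij}$. It is at least $n_{ij}-2$ with probability at most
\[
\left(\frac{{\rm e}\gamma\alpha\beta n_{ij}}{n_{ij}-2}\right)^{n_{ij}-2}
\le(3{\rm e}\gamma\alpha\beta)^{n_{ij}-2}\le N^{-2}.
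\]
There are at most $N^2/2$ edges. With conditional probability at least $1/2$, every edge $ij$ is thus used by at most $n_{ij}-1$ retained lines.

By linearity of expectation, some outcome meets all these width conditions and retains both lines of cells of total length at least $\gamma^2E(\cT)/2$. Keep those of these cells whose holders differ, and only the lines of the kept cells. This is a design of the claimed length. Each of its lines uses an edge, so it has at most $n_c$ lines and at most $n_c^2$ cells.
\end{proof}

\subsection{Optimality of nested condensing}

\begin{theorem}[Main result]\label{thm:main}
Consider 2-assigned problems with a connected coupling graph on $N\ge2$ agents and $\nmin\ge3$. There is a hierarchy $\cT$, depending only on the coupling graph, such that for every network and every $p\ge2$,
\begin{align*}
\Gamma(p)&\ge\frac{E(\cT)}{C\,N^{6/(\nmin-2)}\ln^7N}
\max\left\{1,\frac{\ln p}{\ln n_c}\right\},\\
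\Gamma(p)&\le3E(\cT)\left\lceil\frac{\ln p}{\ln(\nmin+1)}\right\rceil,
\end{align*}
where $C$ is an absolute constant. The upper bound is achieved by Algorithm~\ref{alg:nested}. If $\nmin\ge2+\ln N$, this algorithm is therefore optimal among all protocols
\begin{itemize}
\item within a factor $O(\ln^7N)$ for $p=2$; and
\item within a factor $O(\ln^7N\,\ln n_c)$ for all $p\ge2$.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:upper}. For the lower bound, take the design of Lemma~\ref{lem:design}, and let $L$ be its length. Take its family with $D$ as in Theorem~\ref{thm:cut}, and any protocol of order $p$.

In the execution given by that theorem, let $T_U$ be the number of messages crossing $U$. Since $k_U\le n_c^2$ and $n_c\ge3$, \eqref{eq:cut} gives $T_U\ge\vartheta k_U$ for all $U$, where
\[
\vartheta=\Omega\big(\max\{1,\ln p/\ln n_c\}\big).
\]
A message from $i$ to $j$ costs at least $d(i,j)\ge\tilde d(i,j)$. By \eqref{eq:embed}, the cost of the execution is at least
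\[
\sum_U\pi_UT_U\ge\vartheta\sum_U\pi_Uk_U
=\vartheta\sum_{\text{cells}}\tilde d(\text{holders})
\ge\frac{\vartheta L}{O(\ln N)} .
\]
Inserting Lemma~\ref{lem:design} and $\alpha=O(\ln^3N)$ gives the lower bound. If $\nmin\ge2+\ln N$, then $N^{6/(\nmin-2)}\le{\rm e}^6$.
\end{proof}

\begin{remark}[Inner solvers]
Any semialgebraic procedure that solves \eqref{eq:qp} exactly, or with an error quadratic in the current one, turns one ALADIN iteration into a protocol of order $2$. Thus the lower bound for $p=2$ applies to all such inner solvers, including the cost of setting up a preconditioner. The bound for large $p$ shows that reusing information across iterations can reduce the cost per doubling of the order below this bound by at most a factor $O(\ln n_c)$.
\end{remark}

\begin{remark}[Scope]
The theorem describes the limit $\eps\to0$ for a fixed network and a fixed order, and it counts real numbers as in \cite{EJHF}. It does not count bits. At moderate accuracy, a linearly convergent inner solver may be cheaper than elimination.
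\end{remark}

\section{Case Study: Grid Networks}\label{sec:case}

For specific graphs a design can be written down directly, and the logarithmic losses disappear.

\begin{theorem}[Grids]\label{thm:grid}
Let the coupling graph be the $m\times m'$ grid, where $2\le m\le m'$ are powers of two and $N=mm'$. Let all edges have width $n\ge3$. With neighbor-to-neighbor communication and $p\ge2$,
\[
\Gamma(p)=\Theta\left(n^2mN\Big(1+\frac{\ln p}{\ln(nm)}\Big)\right).
\]
If a coordinator is joined to every agent by a link of unit price, then $\Gamma(2)=\Theta(n^2N)$.
\end{theorem}
\begin{proof}
Cut the grid into $m\times m$ tiles, arranged from left to right.

For the upper bound, divide each tile recursively into four squares, and host each square at its lower left corner. Complete the hierarchy by the unions of the first $j$ tiles, each hosted with tile $j$. There are $N/l^2$ squares of side $l<m$, and they have $c(P)\le4ln$ and $d_P\le2l$. Each proper union of initial tiles has $c(P)=nm$ and $d_P=m$, and the other tiles have $d_P=0$. Hence
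\[
\sum_Pc(P)^2d_P=O(n^2mN),\quad\sum_Pc(P)d_P=O(nN\ln m).
\]
With $\nu=\lceil nm/\log_2m\rceil$, a cycle costs $O(n^2mN)$ by \eqref{eq:cycle}, and $\ln(\nu+1)=\Omega(\ln(nm))$.

For the lower bound, put $n'=\lfloor(n-1)/2\rfloor\ge n/4$. In each tile, place $n'$ lines along every grid row. For each $b\le m/2$, place $n'$ further lines on the tree formed by columns $b$ and $b+m/2$ and the part of row $b$ between them. No edge carries more than $2n'\le n-1$ lines.

Each line of row $a$ forms a cell with each line of column pair $b$. Its holders are the agents $(a,b)$ and $(a,b+m/2)$. This gives $n'^2N/2$ cells, and each of them is separated by $m/2$ of the cuts between consecutive columns. These cuts have disjoint sets of links and satisfy $k_U\le n^2m^2$. Summing \eqref{eq:cut} over them gives the lower bound.

With a coordinator, let it host the root and make all singletons children of the root. Then $E(\cT)\le16n^2N$. Conversely, each agent holds $n'^2$ cells of the above design, and a message crosses at most two of the cuts $U=\{i\}$. Theorem~\ref{thm:cut} yields $\Gamma(2)\ge n'^2N/2$.
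\end{proof}

\begin{table}[t]
\centering
\caption{Floats times hops for one quadratically convergent step on the grid of Theorem~\ref{thm:grid}, without a coordinator.}\label{tab:grid}
\begin{tabular}{lc}
\toprule
method & cost\\
\midrule
all $S_i$ routed to one agent & $\Theta(n^2m'N)$\\
decentralized CG, run for $n_c$ iterations & $\Theta(n^2N^2)$\\
nested condensing & $O(n^2mN)$\\
any protocol, worst case & $\Omega(n^2mN)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:grid} compares this result with the condensed and the CG variant of \cite{EJHF}. For CG it uses the number of iterations that guarantees an exact solution. On a square grid, the absence of a coordinator costs a factor $\Theta(\sqrt N)$ for a quadratically convergent step, and no choice of protocol avoids this. In particular, a neighbor-to-neighbor inner solver that sends $O(n_c)$ floats per iteration, and nothing else, needs $\Omega(n\sqrt N)$ iterations for such a step in the worst case.

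\section{Summary \& Outlook}
For 2-assigned problems with couplings of logarithmic width, the communication needed for fast local convergence is determined, up to logarithmic factors, by the combinatorial quantity \eqref{eq:E}. One hierarchy serves all networks, and only its hosts have to be adapted. Up to these factors, no method with semialgebraic messages improves on the bi-level structure with nested condensing at the inner level.

Two questions remain open. We do not know whether the factor $N^{6/(\nmin-2)}$ can be removed for narrow couplings on general graphs, as it can for grids. We also do not know the smallest possible power of $\ln N$ in Theorem~\ref{thm:main}.

\appendices
\section{}
We use standard facts on semialgebraic sets \cite{BCR}. First-order definitions over $\F$ yield sets that are semialgebraic over $\F$. A semialgebraic function is twice continuously differentiable outside a semialgebraic set with empty interior. In one variable, it either vanishes near $0^+$ or is asymptotic to a nonzero multiple of a rational power.

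The limits of the bounded elements of $\K$ form a subfield $\bar\K$ of $\mathbb R$. Spaces of limits are regarded as vector spaces over $\bar\K$.

\begin{lemma}[Properties of $\K$]\label{lem:germs}
\leavevmode
\begin{enumerate}
\item[(i)] Each set of pairs $(\theta,\eps)$ that is semialgebraic over $\F$ either contains a germ domain or is disjoint from one. The set $\K$ is a field on which the partial derivatives act and commute.
\item[(ii)] Inequality \eqref{eq:gauss} holds.
\item[(iii)] Let $g=\Phi(g_1,\dots,g_l)$ with $g_j\in\K$ and $\Phi$ semialgebraic over $\F$. If $\partial_\eta g_j=0$ for all $j$, then $\partial_\eta g=0$.
\item[(iv)] The limits of the bounded vectors in a subspace of $\K^l$ form a subspace of $\bar\K^l$ of the same dimension. If the limits of some bounded vectors span $\bar\K^l$, then every bounded vector is a combination of them with bounded coefficients.
\end{enumerate}
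\end{lemma}
\begin{proof}
(i) A nonzero polynomial over $\F$ has the form $\eps^j(P_0(\theta)+\eps P_1(\theta,\eps))$ with $P_0\ne0$. By algebraic independence, $P_0(\theta^\circ)\ne0$. So the polynomial has constant sign on a germ domain, which proves the first claim. Applied to the zero set of a function, this shows that nonzero elements of $\K$ are invertible. Applied to its non-smooth locus, it shows that each element is twice continuously differentiable on a germ domain.

(ii) It suffices to treat one partial derivative $g'$ with respect to a parameter. After multiplying $g\neq0$ by a rational power of $\eps$, we may assume $v(g)=0$. Suppose that $v(g')<0$. Then there are rational numbers $C,a>0$ such that $|g|\le C$ and $|g'|\ge\eps^{-a}$ at $\theta^\circ$ for small $\eps$. By (i), both inequalities hold on a germ domain $\Omega\times(0,\eps_0)$ on which $g$ is differentiable. The mean value theorem on a fixed coordinate segment in $\Omega$ gives a contradiction as $\eps\to0$.

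(iii) The graph of $\Phi$ is described by the signs of finitely many polynomials $P_k$ over $\F$. Consider the polynomials $P_k(g_1,\dots,g_l,\tau)\in\K[\tau]$. Suppose that none of the nonzero ones vanishes at $\tau=g$. Then, at any point of a suitable germ domain, their signs do not change when $\tau$ is moved slightly away from $g$. This is impossible for a graph. So $g$ is algebraic over $\F(g_1,\dots,g_l)$. The derivative $\partial_\eta$ vanishes on this field, and applying it to the minimal polynomial of $g$ gives $\partial_\eta g=0$.

(iv) Apply Gauss--Jordan elimination to a basis of the subspace, always pivoting on an entry of the current row with the smallest value of $v$. The result is a bounded basis containing an identity submatrix. Its limits are independent. Every bounded vector of the subspace has bounded coordinates in this basis, so these limits also span the space of limits.

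For the second claim, choose $l$ of the vectors with independent limits. Their determinant has $v=0$, so the inverse of their matrix is bounded.
\end{proof}

\end{document}
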